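# The Exact Risk of Task-Optimal Exploration in Unstable Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent probes an unknown linear system along one trajectory, under an input power budget, and then makes a decision such as choosing a controller. For stable systems and smooth losses, Wagenmaker, Simchowitz and Jamieson characterized the optimal excess risk up to constant and logarithmic factors by an oracle complexity $\Phi_{\rm opt}$. We determine the exact leading term, $\Psi/(2T)$. Our result covers every stabilizable system whose explosive eigenvalues have geometric multiplicity one, and losses that are locally the square of an arbitrary norm. One algorithm attains this risk, without a stabilizing controller or resets. When the spectral radius is at most one, $\Psi=\Phi_{\rm opt}$. Explosive modes hide recent noise from the learner, and the oracle's risk can then be unattainable. We prove that $\Phi_{\rm opt}\le\Psi\le2\Phi_{\rm opt}$ and that the factor two is sharp. Without the multiplicity condition, no finite factor suffices.

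## 1 Introduction

An agent that experiments on its environment in preparation for a task must decide where to spend its effort. The best experiment depends on the environment, which is unknown. A recurring conclusion in experiment design is that this ignorance is eventually free: the agent forms a rough model, designs for it, and performs like an oracle. For exploration along a single trajectory, that conclusion has rested on stability. Yet many of the systems we wish to control are unstable. We ask:

> *Q1. What is the exact risk of optimal task-guided exploration?*
>
> *Q2. Can the agent still match the oracle when the system is unstable?*
>
> *Q3. Can one algorithm attain the optimal risk for smooth and nonsmooth tasks, with no knowledge of the system?*

We answer Q1 with an explicit design problem. The answer to Q2 is no, by a factor of up to two. The answer to Q3 is yes.

### 1.1 Main Contributions

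We strengthen the main theorem (Theorem 2.2) of Wagenmaker, Simchowitz and Jamieson (2021), henceforth WSJ.

1. Their lower and upper constants are $1/64$ and $480\log(72\dim(\theta)/\delta)$. In their setting we obtain the exact constant $1/2$ for the expected risk, and a high-probability bound without the logarithm of the dimension.
2. We allow marginally stable and explosive systems, and nonsmooth losses. WSJ leave both open (their Appendix B.3 and conclusion).
3. We show that explosive systems have a different complexity $\Psi$, and we find the sharp range of $\Psi/\Phi_{\rm opt}$.
4. We show that our condition on explosive eigenvalues cannot be dropped.

Our remainder is $o(1/T)$. We do not prove an explicit burn-in time or a polynomial running time, both of which WSJ give for their constant-factor guarantee.

### 1.2 Task-Specific Pure Exploration

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\overset{\rm iid}{\sim}\mathcal N(0,I_n),$$
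with $u_t\in\mathbb R^m$. A known noise level $\sigma_w$ is handled by rescaling. Write $\theta=[A,B]$, $d=n+m$ and $z_t=(x_t;u_t)$.

For $\gamma>0$, the class $\Pi_{\gamma^2}$ contains the causal, possibly randomized policies with $\mathbb E_\theta\sum_{t<T}|u_t|^2\le T\gamma^2$ for every $\theta$. After $T$ steps the learner outputs a decision $\hat a$ and incurs the excess risk $\mathcal R(\hat a;\theta)\geq0$. Fix an instance $\theta_\star$ and constants $r_0>0$, $r\in(0,1/2)$. The local minimax risk is
$$\mathfrak M_T=\inf_{\pi\in\Pi_{\gamma^2},\,\hat a}\ \sup_{\theta\in\mathcal B_T}\mathbb E_{\theta,\pi}\mathcal R(\hat a;\theta),\qquad \mathcal B_T=\{\theta:\|\theta-\theta_\star\|_F\le r_0T^{-r}\}.$$

**Assumption 1.** The pair $(A_\star,B_\star)$ is stabilizable, and each eigenvalue of $A_\star$ with $|\lambda|>1$ has geometric multiplicity one.

**Assumption 2.** For $\theta$ near $\theta_\star$, the optimal decision $a_{\rm opt}(\theta)$ has a Lipschitz derivative $D_\theta$, and $\mathcal R(a;\theta)\ge\mu_0|a-a_{\rm opt}(\theta)|^2$ for all $a$ and some $\mu_0>0$. There are norms $\|\cdot\|_\theta$, continuous in $\theta$, such that
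$$\mathcal R(a;\theta)=\big(\tfrac12+o(1)\big)\|a-a_{\rm opt}(\theta)\|_\theta^2\quad\text{as }(a,\theta)\to(a_{\rm opt}(\theta_\star),\theta_\star).$$

Let $G$ denote a standard Gaussian matrix with $n$ rows. For $U\succeq0$ define
$$\varphi_\theta(U)=\mathbb E\|D_\theta[GU^{1/2}]\|_\theta^2,\qquad\varphi=\varphi_{\theta_\star}.$$
With $\Gamma_T(\pi)=T^{-1}\mathbb E_{\theta_\star,\pi}\sum_{t<T}z_tz_t^\top$, the oracle complexity is
$$\Phi_{\rm opt}=\liminf_{T\to\infty}\ \inf_{\pi\in\Pi_{\gamma^2}:\,\Gamma_T(\pi)\succ0}\varphi(\Gamma_T(\pi)^{-1}).$$

### 1.3 Examples and Applications

**Smooth tasks.** Assumption 3 of WSJ implies our Assumption 2 by Taylor's theorem. Then $\varphi(U)=\operatorname{tr}(\mathcal H(I_n\otimes U))$, where $\mathcal H$ is their model-task Hessian, so $\Phi_{\rm opt}$ is their complexity.

**LQR.** WSJ verify their smoothness assumption at every stabilizable system, for cost matrices $\succeq I$. Our theorem therefore gives the exact risk of pure-exploration LQR under Assumption 1.

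**Operator norm identification.** The nonsmooth loss $\frac12\|a-\theta\|_{\rm op}^2$ satisfies Assumption 2.

### 1.4 Related Works

**Experiment Design and Control.** For stable systems, Gerencsér et al. (2009, 2017) show that adaptive input design asymptotically matches the oracle design. Gevers et al. (2011) survey closed-loop design, in which the loop is kept stable. We use three classical tools from control: interpolation constraints on stabilizing feedback (Youla et al., 1976), semidefinite descriptions of stationary covariances (see Cohen et al., 2018), and control of marginal modes with vanishing energy (Priola and Zabczyk, 2003). Our pilot phase uses the controller enumeration idea of Mårtensson (1985).

**Non-Asymptotic Learning for Control.** WSJ is the closest work. We take from it the formulation, the Gaussian prior for the lower bound, and the splitting of the state behind our factor two. Wagenmaker et al. (2023) and Lee et al. (2024) extend task-guided exploration to nonlinear systems with resets. Wagenmaker and Jamieson (2020) treat operator norm identification of stable systems. Ito and Proutiere (2026) obtain bounds matching up to constants for stable systems under conditionally centered inputs.

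**Explosive Systems.** The multiplicity condition is the regularity condition of passive identification (Faradonbeh et al., 2018; Sarkar and Rakhlin, 2019). Lai and Wei (1983) showed that the last observation of an explosive autoregression keeps nonvanishing leverage. The constraint we identify is a consequence of this effect for experiment design.

### 1.5 Organization

Section 2 states the main theorem, Section 3 interprets it, and Section 4 defines the algorithm. The appendices contain all proofs.

## 2 Summary of Results

### 2.1 The Design Problem

Let $\Lambda$ and $M$ be the sets of eigenvalues of $A_\star$ with modulus $>1$ and $=1$. Let $k_\lambda$ be the algebraic multiplicity of $\lambda$, and $P_S$ the spectral projector of a set $S$ of eigenvalues. Inverses of $A$ are always taken on the range of an accompanying projector. In this section $\theta=\theta_\star$.

Let $C_s$ have orthonormal rows and kernel $\operatorname{range}P_{M\cup\Lambda}$, and put $C=\operatorname{diag}(C_s,I_m)$. The coordinates $s_t=C_sx_t$ follow a stable system $s_{t+1}=A_ss_t+B_su_t+C_sw_t$. To a covariance $\Gamma$ of $(s;u)$ we attach
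$$f(\Gamma)=\lim_{\eta\downarrow0}\varphi\big(C^\top(\Gamma+\eta I)^{-1}C\big),\qquad \operatorname{pow}(\Gamma)=\operatorname{tr}\Gamma_{uu}.$$

Let $\nu_t\sim\mathcal N(0,I_m)$ be independent noise drawn by the learner, and put $\omega_t=(w_t;\nu_t)$. A *filter* is a series $F(\zeta)=\sum_{j\ge1}F_j\zeta^j$ with $F_j\in\mathbb R^{m\times d}$ and $\|F\|^2=\sum_j\|F_j\|_F^2<\infty$. Series act on signals with $\zeta$ as the delay, so $(F\omega)_t=\sum_jF_j\omega_{t-j}$. Let $\Gamma(F)$ be the stationary covariance of $(s_t;u_t)$ under $u=F\omega$.

The impulse response of $z$ is $Z_j=(X_j;F_j)$, where $X_1=J:=[I_n,0]$ and $X_{j+1}=AX_j+BF_j$. For $S\subseteq M\cup\Lambda$ define, when the series converges,
$$Y_S(F)=P_SJ+\sum_{j\ge1}A^{-j}P_SBF_j.$$
For a polynomial $F$, we have $P_SX_{j+1}=A^jY_S(F)$ once $j\ge\deg F$. Thus $Y_S(F)=0$ says that the feedback holds the modes in $S$ stationary.

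**Definition 2.1 (Admissible Filters).** Let $R\subseteq\Lambda$ be closed under conjugation, and put $c_R(\zeta)=\prod_{\lambda\in R}(1-\lambda\zeta)^{k_\lambda}$. A filter is *$R$-admissible* if
$$F/c_R\text{ is analytic in the unit disc}\qquad\text{and}\qquad Y_{\Lambda\setminus R}(F)=0.$$
Let $\mathcal G_R$ be the closure of the set of covariances $\Gamma(F)$ of these filters.

We call the modes in $R$ *released*. A released mode magnifies the error in the learner's model, so that the learner sees only the filtered noise $c_Rw$. This explains the first constraint. A released mode also cannot be recaptured within the budget, so $R$ can only grow over time.

**Definition 2.2 (Adaptive Complexity).** Let $\mathcal G$ be the set of convex combinations $\sum_i\alpha_i\Gamma_i$ with $\Gamma_i\in\mathcal G_{R_i}$ and $R_1\subseteq\dots\subseteq R_q$. Define
$$\Psi=\inf\big\{\mathbb Ef(\Gamma):\ \mathbb E\operatorname{pow}(\Gamma)\le\gamma^2\big\},$$
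over random $\Gamma\in\mathcal G$ taking at most three values.

Each $\mathcal G_R$ has a finite semidefinite description (Lemma A.2).

### 2.2 Task-Optimal Experiment Design

**Algorithm Sketch.** The algorithm solves the design problem for a pilot estimate. It then holds and releases modes according to the solution, and cancels the released modes from its observations with a data-driven filter. It outputs the certainty equivalence decision $\hat a=a_{\rm opt}(\hat\theta_{\rm ls})$, where $\hat\theta_{\rm ls}$ is the least squares estimate from the whole trajectory.

**Theorem 2.1 (Exact Task-Optimal Exploration).** *Under Assumptions 1 and 2:*

**(a)** $\displaystyle\lim_{T\to\infty}T\,\mathfrak M_T=\Psi/2$.

**(b)** *Algorithm 1, which is given only $T$, $\gamma$ and the task, lies in $\Pi_{\gamma^2}$ and satisfies*
$$\sup_{\theta\in\mathcal B_T}\mathbb E_\theta\min\{1,\mathcal R(\hat a;\theta)\}\le\frac{\Psi+o(1)}{2T}.$$

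**(c)** $\Phi_{\rm opt}\le\Psi\le2\Phi_{\rm opt}$. *If $A_\star$ has spectral radius at most one, then $\Psi=\Phi_{\rm opt}$.*

**(d)** *Fix $\delta\in(0,1)$ and $\eta>0$. For all large $T$ and all $\theta\in\mathcal B_T$, the single-schedule version of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathcal R(\hat a;\theta)\le\Big(1+\sqrt{2\log(1/\delta)}\Big)^2\,\frac{\Phi_{\rm opt}+\eta}{T}.$$

The truncation in (b) accounts for losses, such as that of LQR, which can be infinite on rare events.

*Proof Sketch.* Under a Gaussian prior, the posterior means of the noise variables are ridge residuals. The normal equations make them nearly orthogonal to each exploded mode. This forces every policy to obey Definition 2.1 in the limit (Appendix B). Conversely, the algorithm tracks any admissible design (Appendix C). Part (c) is proved in Appendix A.

## 3 Interpreting the Results

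### 3.1 The Oracle Can Be Twice as Good

**Proposition 3.1.** *Let $\gamma=1$, $\lambda>1$, $h>0$, $\mathcal R(a;\theta)=\frac12(a-A_{22})^2$, and*
$$A_\star=\begin{bmatrix}0&0&0\\h&0&0\\0&0&\lambda\end{bmatrix},\qquad B_\star=\begin{bmatrix}0\\h\\1\end{bmatrix}.$$
*Then $\Phi_{\rm opt}\le(1+4h^2)^{-1}$ and $\Psi\ge(1+2h^2(1+1/\lambda))^{-1}$. Hence $\Psi/\Phi_{\rm opt}\to2$ as $h,\lambda\to\infty$.*

The oracle reinforces the latest disturbance. A learner can do little of this, whether it releases the third mode or uses its one actuator to hold that mode.

### 3.2 The Multiplicity Condition Is Needed

**Proposition 3.2.** *Let $A_\star=\operatorname{diag}(\lambda,\lambda,0)$ with $\lambda>1$, $B_\star=[I_2;0]$, and $\mathcal R(a;\theta)=\frac12|a-(A_{31},A_{32})|^2$. The system is stabilizable and $\Phi_{\rm opt}=0$, but*
$$\liminf_T T\,\mathfrak M_T\ge\frac{(\lambda-1)^2}{2(\gamma^2+2)}.$$

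## 4 Formal Algorithm

Put $L=\lceil\log T\rceil$, $T_0=\lceil\sqrt T\rceil$ and $\kappa=T^{1/8}$.

### 4.1 Plans

Consider a model $\theta$ whose eigenvalues are divided into groups labelled stable, marginal or explosive. We use the notation of Section 2 with each group playing the role of one eigenvalue. In particular, $c_R(\zeta)=\prod_\mu(1-\mu\zeta)$, over the eigenvalues $\mu$ in the groups of $R$, with multiplicity. Let $\bar C$ have orthonormal rows and kernel $\operatorname{range}P_\Lambda\times\{0\}$.

A *schedule* is a list $(\alpha_i,R_i,F^i)_{i\le q}$. The weights are positive and sum to one. The sets are closed under conjugation, and $R_1\subseteq\dots\subseteq R_q=\Lambda$. Each $F^i$ is a polynomial filter divisible by $c_{R_i}$, with
$$Y_{S_i}(F^i)=0,\qquad S_i=M\cup(\Lambda\setminus R_i).$$
The schedule's *power* is $\sum_i\alpha_i\|F^i\|^2$. Its *value* is $\varphi_\theta(\bar C^\top\bar\Gamma^{-1}\bar C)$, where
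$$\bar\Gamma=\sum_i\alpha_i\sum_{j\geq1}\bar CZ_j^iZ_j^{i\top}\bar C^\top.$$

A *plan* is a lottery over at most three schedules. Its power and value are the corresponding means. An *$L$-plan* has power at most $(1-1/L)\gamma^2$, and its schedules satisfy
$$\alpha_i\ge1/L,\qquad\deg F^i\le L,\qquad\|F^i\|\le L,\qquad\bar\Gamma\succeq I/L.$$

### 4.2 Algorithm 1: Hold and Release

1. **Pilot.** Enumerate all pairs $(K_i,b_i)$ of a rational gain and a positive integer. In stage $i$, begun at time $\tau_i$, play $u_t=K_ix_t+\nu_{t-1}$. If $|x_t|>b_i(|x_{\tau_i}|+L)$, begin stage $i+1$ at time $t+1$. After $T_0$ steps, compute the least squares estimate $\hat\theta$. Hats on system quantities refer to this model.

2. **Group.** Link eigenvalues of $\hat A$ that lie within $1/L$ of each other, and take connected groups. Label a group marginal if it comes within $1/L$ of the unit circle. Label the others stable or explosive.

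3. **Design.** Choose an $L$-plan for $\hat\theta$ whose value is within $1/L$ of the infimum, and draw a schedule from it. The *single-schedule version* considers only plans with one schedule.

4. **Execute.** Divide the remaining time into phases in the proportions $\alpha_i$. In a phase with data $R,S,F$ and $k=\deg\hat c_R$, do the following.

   *Release.* Take a unit vector $g$ in the estimated subspace of the newly released modes, of dimension $k'$, maximizing $\sigma_{\min}[\hat A^{-1}g,\dots,\hat A^{-k'}g]$. Take $g=0$ if no mode is new. Play the $n$ inputs of least norm that move $\hat P_{M\cup\Lambda}x$ from $0$ to $\kappa g$ in the noiseless model $\hat\theta$. Call the resulting time $t_0$. Play zero until $t_1=t_0+n$.

   *Filter.* For $t\ge t_1$, solve
   $$\hat P_R\Big(x_t+\sum_{i=1}^kc_{t,i}x_{t-i}\Big)=0\tag{4.1}$$
   for the scalars $c_{t,i}$. For any signal $v$, write $[v]_t=v_t+\sum_ic_{t,i}v_{t-i}$. Put $\hat\omega_t=(x_{t+1}-\hat\theta z_t;\nu_t)$. Let $\check\omega_t=[\hat\omega]_t$ for $t\ge t_1$, and $\check\omega_t=0$ earlier.

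   *Track.* Let $u^{\rm ref}=(F/\hat c_R)\check\omega$ and $h_t^{\rm ref}=\sum_j\hat P_S\hat X_j\check\omega_{t-j}$. For $t\geq t_1$ play
   $$u_t=u_t^{\rm ref}+\hat K\big(\hat P_S[x]_t-h_t^{\rm ref};\ (u-u^{\rm ref})_{t-1};\dots;(u-u^{\rm ref})_{t-k}\big).$$
   Here $\hat K$ is the LQR gain, with identity costs, of the system
   $$\chi_{t+1}=\hat A\hat P_S\chi_t+\hat P_S\hat B(\hat c_Rv)_t,\tag{4.2}$$
   whose input is $v_t$ and whose state is $(\chi_t;v_{t-1};\dots;v_{t-k})$.

5. **Decide.** Output $a_{\rm opt}(\hat\theta_{\rm ls})$.

The pilot has the energy cap $\gamma^2T/(2L)$. Step 4 has the cap $pT+\gamma^2T/(2L)$, where $p$ is the power of the drawn schedule. If a cap would be exceeded or an operation is undefined, the algorithm plays zero from then on and outputs a default decision. The caps place it in $\Pi_{\gamma^2}$.

## 5 Conclusion

We have determined the exact local minimax risk of task-guided exploration without assuming stability or a smooth loss. Several questions remain.

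- What is the exact risk without stabilizability or the multiplicity condition?
- What are the optimal burn-in time and second-order term?
- Can the optimal order of release be computed in polynomial time?

## Appendix A: Analysis of the Design Problem

### A.1 Notation and Preliminaries

Implicit constants may depend on $\theta_\star$, $\gamma$ and the task. For $\theta$ near $\theta_\star$, we group the eigenvalues of $A$ around those of $A_\star$. Then $P_S$ and $c_R$ are analytic in $\theta$. Fix $\rho\in(0,1)$ exceeding $1/|\lambda|$ for every $\lambda\in\Lambda$. Uniformly near $\theta_\star$, $\|A^{-j}P_\Lambda\|=O(\rho^j)$.

Expanding the product gives
$$Y_S(c_RF')=P_SJ+c_R(A^{-1})\sum_jA^{-j}P_SBF'_j.\tag{A.1}$$
If $S\subseteq R$, then $c_R(A^{-1})P_S=0$. If $S\cap R=\emptyset$, then $c_R(A^{-1})$ is invertible on $\operatorname{range}P_S$, and the system is controllable there by stabilizability. In the second case, for $S$ closed under conjugation, we obtain the **correction property**: any change of $Y_S$ with columns in $\operatorname{range}P_S$ is produced by a change of comparable size in $F'_1,\dots,F'_n$. This holds uniformly near $\theta_\star$.

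The function $b(\zeta)=c_\Lambda(\zeta)/\prod_{\lambda\in\Lambda}(\zeta-\lambda)^{k_\lambda}$ is analytic on the closed disc and has modulus one on the circle. The filter $F^0=[0,\varepsilon\zeta b(\zeta)I_m]$ plays white noise. It is $\Lambda$-admissible and $\Gamma(F^0)\succ0$. Fix $\varepsilon>0$ so that its power is below $\gamma^2$.

**Lemma A.1.** *The function $f$ is nonincreasing, homogeneous of degree $-1$, convex, and continuous on positive definite matrices.*

*Proof.* Jensen's inequality makes $\varphi$ nondecreasing, so only convexity needs proof. Two positive definite matrices are simultaneously diagonalizable by congruence. Along the segment between them, $\Gamma_t^{-1}=V\operatorname{diag}(\sigma_t)^2V^\top$, where each entry of $\sigma_t$ is a positive convex function of $t$. The map
$$\sigma\mapsto\mathbb E\|D_{\theta_\star}[G\operatorname{diag}(\sigma)V^\top C]\|_{\theta_\star}^2$$
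is convex and even in each coordinate, so it is nondecreasing on the positive orthant. The composition is therefore convex. Singular matrices follow by limits. ∎

### A.2 Semidefinite Description

Let $\mathcal K_\lambda$ be the span of the sequences $(j^i\lambda^{-j})_{j\ge1}$ for $0\le i<k_\lambda$, and let $\mathcal K=\sum_{\lambda\in\Lambda}\mathcal K_\lambda$. Put $\xi_t^\phi=\sum_j\phi_jw_{t-j}$. Stack these vectors over a real basis of $\mathcal K$ to form $\xi_t$. Since $\mathcal K$ is shift-invariant, $y_t=(s_t;\xi_t)$ follows a stable system
$$y_{t+1}=\mathbf Ay_t+\mathbf Bu_t+\mathbf Cw_t.$$

For a covariance $\Sigma$ of $(y;u)$, let $\Sigma[\phi]$ be the cross-covariance of $u$ and $\xi^\phi$. Under a filter it equals $\sum_j\phi_jF_j^w$, where $F^w$ denotes the columns acting on $w$. The entries of $(A^{-j}P_\lambda B)_j$ lie in $\mathcal K_\lambda$. Hence $\sum_jA^{-j}P_\lambda BF_j^w$ is a fixed linear function $\mathcal L_\lambda(\Sigma)$ of the $(u,\xi)$ block.

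For $\alpha\ge0$, let $\mathcal S_R(\alpha)$ consist of the $\Sigma\succeq0$ satisfying
$$\Sigma_{yy}=[\mathbf A,\mathbf B]\Sigma[\mathbf A,\mathbf B]^\top+\alpha\mathbf C\mathbf C^\top,\tag{A.2}$$
$$\Sigma[\phi]=0\quad(\phi\in\mathcal K_\lambda,\ \lambda\in R),\qquad\alpha P_\lambda+\mathcal L_\lambda(\Sigma)=0\quad(\lambda\in\Lambda\setminus R).\tag{A.3}$$
When $\alpha=0$, (A.2) forces $\Sigma_{\xi\xi}=0$. Therefore
$$\mathcal S_R(\alpha)+\mathcal S_{R'}(0)\subseteq\mathcal S_R(\alpha).\tag{A.4}$$

**Lemma A.2.** *The set $\mathcal G_R$ consists of the $(s,u)$ blocks of $\mathcal S_R(1)$. The closure of the set of all $\Gamma(F)$ is*
$$\mathcal G_{\rm all}=\{\Gamma\succeq0:\Gamma_{ss}=[A_s,B_s]\Gamma[A_s,B_s]^\top+I\}.$$

*Proof.* Admissible filters satisfy (A.2) and (A.3). The set of blocks is closed because (A.2) fixes $\Sigma_{\xi\xi}$.

Conversely, take $\Sigma\in\mathcal S_R(1)$. Add $\eta$ times the covariance produced by standard white input without process noise. By (A.4) we stay in $\mathcal S_R(1)$, and now $\Sigma\succeq\operatorname{diag}(0,\eta I_m)$. Put $K=\Sigma_{uy}\Sigma_{yy}^{+}$ and $V=\Sigma_{uu}-K\Sigma_{yy}K^\top\succeq\eta I$. Then
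$$\Sigma_{yy}=(\mathbf A+\mathbf BK)\Sigma_{yy}(\mathbf A+\mathbf BK)^\top+\mathbf BV\mathbf B^\top+\mathbf C\mathbf C^\top.$$
A left eigenvector of $\mathbf A+\mathbf BK$ with eigenvalue of modulus at least one must therefore annihilate $\mathbf B$. It would then be a left eigenvector of the stable matrix $\mathbf A$, which is impossible.

Thus $u_t=Ky_t+V^{1/2}\nu_{t-1}$ defines a filter with covariance $\Sigma$. Its $w$-columns are admissible by (A.3). Multiplying its $\nu$-columns by $b$ preserves the covariance and makes them admissible, by (A.1). Let $\eta\to0$. The same argument without $\xi$ proves the second claim. ∎

### A.3 Approximation by Finite Plans

**Lemma A.3.** *Let $Q_N$ be increasing positive semidefinite matrices on a product of two Euclidean spaces. Suppose that $v^\top Q_Nv\to\infty$ whenever the first block of $v$ is nonzero, and that the second diagonal block tends to $\Gamma\succ0$. Then $Q_N^{-1}\to\operatorname{diag}(0,\Gamma^{-1})$.*

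*Proof.* The kernels decrease and have trivial intersection, so eventually $Q_N\succ0$. We have $h^\top Q_N^{-1}h=\max_v(2h^\top v-v^\top Q_Nv)$. Restricting $v$ to the second block gives the lower bound.

The maximizers $v_N$ and the numbers $v_N^\top Q_Nv_N$ are bounded. By monotonicity, any limit point $v$ has $\sup_{N'}v^\top Q_{N'}v<\infty$, so it lies in the second block. Also $\lim_N h^\top Q_N^{-1}h\le2h^\top v-v^\top Q_{N'}v$ for every $N'$. Let $N'\to\infty$. ∎

We apply this lemma to sums $\sum_{j\le N}Z_jZ_j^\top$, written in the coordinates $(P_Sx;s;u)$ with $S\subseteq M\cup\Lambda$. The divergence hypothesis holds if $F$ is a polynomial and $Y_S(F)$ maps onto $\operatorname{range}P_S$. Indeed, $v^\top A^jY_S(F)$ then does not tend to zero unless $v^\top P_S=0$, while the response of $(s;u)$ is square summable.

Let $\Psi_1\ge\Psi$ be the infimum in Definition 2.2 over deterministic $\Gamma$.

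**Lemma A.4.** *For every $\eta>0$, there is a plan for $\theta_\star$ with power below $\gamma^2$, all $\bar\Gamma\succ0$, and value at most $\Psi+\eta$. With one schedule, the same holds for $\Psi_1$.*

*Proof.* Start from a nearly optimal lottery in Definition 2.2. Append to each outcome a last phase of small weight $\eta'$ that uses $F^0$. This multiplies $f$ by at most $1/(1-\eta')$, makes each covariance positive definite, and makes the power constraint strict.

By continuity, we may assume that each phase uses an admissible filter $F=c_RF'$. Here $\|F'\|<\infty$ because $c_R$ has no zero on the unit circle. Truncate $F'$ and apply the correction property to $M\cup(\Lambda\setminus R)$. With an arbitrarily small change, we obtain a polynomial filter with $Y_{\Lambda\setminus R}=0$ and with $Y_M$ onto $\operatorname{range}P_M$.

The matrix $\bar C^\top\bar\Gamma^{-1}\bar C$ does not depend on the coordinates chosen for the quotient by $\ker\bar C$. Lemma A.3 therefore gives an $N$ such that the first $N$ impulse response coefficients alone yield value at most $\Psi+\eta$.

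It remains to arrange $Y_M=0$. Add to each filter a polynomial $c_\Lambda(\zeta)\sum_{N<j\le N'}F_j''\zeta^j$. This preserves $Z_1,\dots,Z_N$ and, by (A.1), all constraints on explosive modes. On $\operatorname{range}P_M$, the pair $(A^{-1},P_MB)$ is controllable and has its spectrum on the unit circle. Its Gramian over $N<j\le N'$ thus diverges in every direction, and by Lemma A.3 its inverse tends to zero. So $Y_M$ can be cancelled by an arbitrarily small $F''$, keeping the power below $\gamma^2$. The later response coefficients only increase $\bar\Gamma$. ∎

### A.4 Proof of Theorem 2.1(c)

Put $\Phi'=\inf\{f(\Gamma):\Gamma\in\mathcal G_{\rm all},\ \operatorname{pow}(\Gamma)\le\gamma^2\}$. By mixing with $F^0$ and truncating, this infimum is approached by polynomial filters with $\Gamma(F)\succ0$ and power below $\gamma^2$.

**$\Phi_{\rm opt}\ge\Phi'$.** For any policy, let $\Gamma=C\Gamma_TC^\top$ and $W=T^{-1}\mathbb Es_Ts_T^\top$. Summing the state equation gives
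$$\Gamma_{ss}+W=[A_s,B_s]\Gamma[A_s,B_s]^\top+I.$$
Adding $\sum_{j\geq0}A_s^jWA_s^{j\top}$ to $\Gamma_{ss}$ produces a larger matrix in $\mathcal G_{\rm all}$ with the same power. Conclude using $\Gamma_T^{-1}\succeq C^\top\Gamma^{-1}C$.

**$\Phi_{\rm opt}\le\Phi'$.** Take a polynomial filter as above. By the correction property, we may assume that $Y_{M\cup\Lambda}(F)$ maps onto $\operatorname{range}P_{M\cup\Lambda}$. The oracle computes $w_t=x_{t+1}-\theta_\star z_t$, plays $F\omega$, and stops its inputs before their energy exceeds $T\gamma^2$.

Under $\theta_\star$ it stops with probability $p_T\to0$. The unstopped process is Gaussian. By Cauchy–Schwarz, the stopping event carries at most a fraction $\sqrt{3p_T}$ of each of its moments $\mathbb E(v^\top z_t)^2$. Hence $\Gamma_T\succeq(1-o(1))\sum_{j\le N}Z_jZ_j^\top$ for every fixed $N$. Apply Lemma A.3.

**Comparison with $\Psi$.** The convex set $\mathcal G_{\rm all}$ contains $\mathcal G$, and equals it if $\Lambda=\emptyset$. Convexity of $f$ gives $\Psi\ge\Phi'$, with equality in that case.

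Finally, for any filter, split $(s;u)$ into the parts driven by $u$ and by $w$. This gives $\Gamma(F)\preceq2\Gamma'$, where $\Gamma'$ is the covariance obtained when $u$ is replaced by an independent copy. That input is uncorrelated with $\xi$, so $\Gamma'\in\mathcal G_\Lambda$ by Lemma A.2. It has the same power. Thus
$$\Psi\le\Psi_1\le2\Phi_{\rm opt}.\tag{A.5}$$
∎

## Appendix B: Lower Bound

Fix any sequence of policies in $\Pi_{\gamma^2}$ and decision rules. Draw $\theta=\theta_\star+\tau G$ with $\tau=L/\sqrt T$. All probabilities in this appendix refer to the joint law of $\theta$ and the data. Continue the trajectory to time $2T$ with zero inputs, and set $w_t=0$ for $t<0$.

Let $\mathcal F_t$ be generated by $z_0,\dots,z_t$ and the learner's random seed. Given $\mathcal F_t$, the rows of $\theta$ are independent Gaussians with covariance $V_t^{-1}$, where
$$V_t=\tau^{-2}I+\sum_{\ell<t}z_\ell z_\ell^\top.$$
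The posterior mean $\bar\theta_t$ is the ridge estimate centered at $\theta_\star$. For a time interval $I$, define
$$\widehat F_j(I)=\frac1T\sum_{t\in I}u_tw_{t-j}^\top.$$

Cauchy–Schwarz gives $\sup_{j,I}\|\widehat F_j(I)\|=O_P(1)$. The variables $\sum_j\rho^j|w_{t-j}|$ have bounded fourth moments. Hölder's inequality therefore gives, uniformly in $I$,
$$\frac1T\sum_{t\in I}|u_t|\sum_j\rho^j|w_{t-j}|\le O_P(1)\,(|I|/T)^{1/4}.\tag{B.1}$$
So intervals of length $o_P(T)$ can be ignored in the correlation identities below.

### B.1 Inputs Do Not Correlate with Hidden Noise

**Lemma B.1.** *For $\phi\in\mathcal K$,*
$$\max_I\Big\|\sum_{t\in I}u_t\big(\xi_t^\phi-\mathbb E[\xi_t^\phi\mid\mathcal F_t]\big)^\top\Big\|=o_P(T).$$

*Proof.* Drop the superscript. For $\ell<t'$, the posterior covariance of $w_\ell$ at time $t'$ is $(z_\ell^\top V_{t'}^{-1}z_\ell)I_n$. Hence, for $t'\ge t$,
$$\operatorname{tr}\operatorname{Cov}(\xi_t\mid\mathcal F_{t'})\lesssim\sum_{j\le t}|\phi_j|\,z_{t-j}^\top V_{t'}^{-1}z_{t-j}\lesssim1.\tag{B.2}$$
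Let $N=\lceil T^{1/3}\rceil$ and write
$$\xi_t-\mathbb E[\xi_t|\mathcal F_t]=\sum_{l=0}^{N-1}\big(\mathbb E[\xi_t|\mathcal F_{t+l+1}]-\mathbb E[\xi_t|\mathcal F_{t+l}]\big)+\big(\xi_t-\mathbb E[\xi_t|\mathcal F_{t+N}]\big).$$
For each $l$, multiplying by $u_t$ and summing over $t$ gives a martingale. Its second moment is $O(T)$ by (B.2) and the budget. By Doob's inequality, these terms contribute $O_P(N\sqrt T)$ in total.

For the last term, monotonicity of $V_t$ gives
$$N\sum_{\ell<T}z_\ell^\top V_{\ell+N}^{-1}z_\ell\le\sum_{t\le T+N}\sum_{\ell<t}z_\ell^\top V_t^{-1}z_\ell\le d(T+N).$$
By (B.2) and Cauchy–Schwarz, it contributes $O_P(T/\sqrt N)$. ∎

### B.2 Each Mode Is First Held and Then Released

**Lemma B.2.** *There are random times $t_\lambda=t_{\bar\lambda}\le T$, for $\lambda\in\Lambda$, such that uniformly over intervals,*
$$\sum_j\phi_j\widehat F_j(I)=o_P(1)\qquad(I\subseteq[t_\lambda,2T],\ \phi\in\mathcal K_\lambda),\tag{B.3}$$
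$$\frac{|I|}{T}P_\lambda+\sum_jA^{-j}P_\lambda B\widehat F_j(I)=o_P(1)\qquad(I\subseteq[0,t_\lambda]).\tag{B.4}$$
*In (B.4), $\theta$ may be replaced by $\theta_\star$.*

*Proof.* The discriminant of the characteristic polynomial of $A$ is a nonzero polynomial in $\tau G$. Its lowest nonzero homogeneous part is almost surely nonzero at $G$. So there is a constant $p$ such that, with probability tending to one, the eigenvalues of $A$ are pairwise $T^{-p}$ apart. We work on this event and on $\{\sum_{t\le2T}|Bu_t+w_t|\le T^2\}$.

For each eigenvalue $\mu$ in the group of $\lambda$, take a unit left eigenvector $v_\mu$. Let $t(\mu)$ be the first time at which $|v_\mu^*x_t|\ge T^3$, capped at $T$. Let $t_\lambda$ and $t_\lambda^+$ be the smallest and largest of these times.

**After explosion.** For $t(\mu)+\sqrt T\le t\le T$, the scalar recursion for $v_\mu^*x_t$ gives
$$|v_\mu^*x_t|\ge e^{\Omega(\sqrt T)},\qquad v_\mu^*x_{t-j}=\mu^{-j}v_\mu^*x_t+O(T^2).$$
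Put $\bar w_{\ell|t}=\mathbb E[w_\ell|\mathcal F_t]=x_{\ell+1}-\bar\theta_tz_\ell$. The normal equations read
$$\sum_{\ell<t}\bar w_{\ell|t}z_\ell^\top=\tau^{-2}(\bar\theta_t-\theta_\star).$$
Comparing the ridge objective at $\bar\theta_t$ and at $\theta$ gives, uniformly in $t$,
$$\sum_{\ell<t}|\bar w_{\ell|t}|^2+\tau^{-2}\|\bar\theta_t-\theta_\star\|_F^2=O_P(T).$$
Multiply the normal equations by $(\overline{v_\mu};0)$ and divide by $v_\mu^*x_t$. The polynomial $W_t(\zeta)=\sum_{j=1}^t\bar w_{t-j|t}\zeta^j$ then satisfies $|W_t(1/\mu)|\le e^{-\Omega(\sqrt T)}$, with probability tending to one.

For $t\ge t_\lambda^++\sqrt T$, this holds at all $k_\lambda$ nodes $1/\mu$. The nodes are polynomially separated, so the divided differences of $W_t$ of orders below $k_\lambda$ are $o_P(1)$. By Cauchy's formula on $|\zeta|=\rho$, they differ from the Taylor coefficients at $1/\lambda$ by at most
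$$o_P(1)\sum_j\rho^j|\bar w_{t-j|t}|.$$
The factor $o_P(1)$ does not depend on $t$, and the sum has bounded second moment by Jensen's inequality.

These Taylor coefficients are the vectors $\mathbb E[\xi_t^\phi|\mathcal F_t]$ for $\phi$ in a basis of $\mathcal K_\lambda$. Cauchy–Schwarz, Lemma B.1 and (B.1) now give (B.3) for $I\subseteq[t_\lambda^+,2T]$. For $\phi_j=\lambda^{-j}$ one node suffices, so in that case (B.3) holds from $t_\lambda$ on.

**Before explosion.** Take either $(Q,t_Q)=(v_\mu^*,t(\mu))$ or $(Q,t_Q)=(P_\lambda,t_\lambda)$. In the first case, $QA^{-j}$ means $\mu^{-j}v_\mu^*$. Up to time $t_Q$, the vector $Qx_t$ is polynomially bounded in $T$. For $P_\lambda$ this uses eigenvalue separation, which bounds the individual eigenprojectors polynomially.

For $t+1\le t_Q-L^2$, solving the dynamics backwards gives
$$Qx_{t+1}=-\sum_{j=1}^{L^2}QA^{-j}(Bu_{t+j}+w_{t+j})+O(T^{-1}).\tag{B.5}$$
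In particular, $\sum|Qx_t|^2=O_P(T)$ over these times.

Multiply (B.5) by $w_t^\top$ and sum over $I$. The left side is $|I|Q+o_P(T)$. Indeed, $\sum Q(Ax_t+Bu_t)w_t^\top$ is a martingale given $\theta$, whose variation over these times is $O_P(T)$. Stopping it before the variation exceeds $T^{3/2}$ bounds its maximum by $O_P(T^{3/4})$.

On the right side, the products $w_{t+j}w_t^\top$ contribute $O_P(\sqrt T)$. Shifting the endpoints of $I$ by (B.1), we obtain
$$\frac{|I|}{T}Q+\sum_jQA^{-j}B\widehat F_j(I)=o_P(1)\qquad(I\subseteq[0,t_Q]).\tag{B.6}$$
This proves (B.4). The coefficients converge summably to their values at $\theta_\star$, which justifies the replacement.

**A group explodes together.** Apply (B.6) on $I=[t_\lambda,t_\lambda^+]$ to the eigenvalue that explodes last. We already know that $\sum_j\lambda^{-j}\widehat F_j(I)=o_P(1)$. It follows that $(|I|/T)v_\mu^*=o_P(1)$. Thus $|I|=o_P(T)$, and (B.1) completes the proof of (B.3). ∎

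### B.3 Proof of the Lower Bound in Theorem 2.1(a)

**The limiting covariance.** Under $\theta$, use $s_t=C_s(I-P_{M\cup\Lambda})x_t$, and write $(s_t;u_t)=C_\theta z_t$. Then $C_\theta\to C$. The vector $y_t=(s_t;\xi_t)$ follows a stable system whose matrices tend to $(\mathbf A,\mathbf B,\mathbf C)$. Hence $\sum_{t\le2T}|y_t|^2=O_P(T)$, and every window of length $\sqrt T$ contains a time with $|y_t|^2=O_P(\sqrt T)$.

Move each $t_\lambda$ forward to such a time, moving conjugates together. Choose another such time $T'\in[T+\sqrt T,T+2\sqrt T]$. These times cut $[0,T')$ into boundedly many intervals $I_i$. Let $R_i$ contain the $\lambda$ whose cut has occurred by the start of $I_i$, so that the $R_i$ increase. Put
$$\alpha_i=|I_i|/T,\qquad\Sigma_i=\frac1T\sum_{t\in I_i}(y_t;u_t)(y_t;u_t)^\top.$$

Sum the equation for $y_{t+1}y_{t+1}^\top$ over $I_i$. The boundary and martingale terms are $o_P(T)$, so (A.2) holds up to $o_P(1)$. So does (A.3), by Lemma B.2 and (B.1).

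The tuples $(\alpha_i,R_i,\Sigma_i)_i$ are tight. Pass to a subsequence that attains the limit inferior of $T$ times the maximal risk, and along which the tuples converge in law. In the limit, $\Sigma_i\in\mathcal S_{R_i}(\alpha_i)$ and $\sum_i\alpha_i=1$. By (A.4), intervals of weight zero can be merged into one of positive weight.

Let $\widehat\Gamma$ be the $(s,u)$ block of $\sum_i\Sigma_i$. By Lemma A.2, its limit $\Gamma_\infty$ lies in $\mathcal G$ almost surely. Fatou's lemma gives $\mathbb E\operatorname{pow}(\Gamma_\infty)\le\gamma^2$.

**From covariance to risk.** Fix $H>0$ and define
$$\varphi^H(U)=\mathbb E\min\{H,\tfrac12\|D_{\theta_\star}[GU^{1/2}]\|_{\theta_\star}^2\}.$$
Linearizing $a_{\rm opt}$ at $\theta_\star$ has error $O_P(\tau^2)=o_P(T^{-1/2})$. Whenever $T\mathcal R<H$, quadratic growth places $\hat a$ within $O(T^{-1/2})$ of $a_{\rm opt}(\theta)$. Assumption 2 therefore gives
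$$\min\{H,T\mathcal R\}\ge\min\Big\{H,\tfrac T2\big\|\hat a-a_{\rm opt}(\theta_\star)-D_{\theta_\star}[\theta-\theta_\star]\big\|_{\theta_\star}^2\Big\}-o_P(1).$$

Anderson's inequality states that shifting a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. It shows that $\varphi^H$ is nondecreasing, and that the minimum on the right has posterior mean at least $\varphi^H(TV_T^{-1})$.

For each $\eta>0$, with probability tending to one,
$$TV_T^{-1}\succeq C_\theta^\top(C_\theta V_TC_\theta^\top/T)^{-1}C_\theta\succeq C_\theta^\top(\widehat\Gamma+\eta I)^{-1}C_\theta.$$
The prior mass outside $\mathcal B_T$ vanishes, and the truncated loss is bounded. Consequently,
$$\liminf_T\ T\sup_{\theta\in\mathcal B_T}\mathbb E_\theta\mathcal R\ge\mathbb E\varphi^H\big(C^\top(\Gamma_\infty+\eta I)^{-1}C\big).$$
As $H\to\infty$ and $\eta\to0$, the right side increases to $\frac12\mathbb Ef(\Gamma_\infty)$.

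If this is finite, the mean of the planar vector $(\operatorname{pow}(\Gamma_\infty),f(\Gamma_\infty))$ is a convex combination of three of its values, by Carathéodory's theorem. Thus $\mathbb Ef(\Gamma_\infty)\ge\Psi$. ∎

## Appendix C: Upper Bound

Fix $\theta\in\mathcal B_T$. The notation $\tilde O$ hides powers of $L$. All bounds hold uniformly in $\theta$, outside an event of probability $O(T^{-2})$. In particular, we assume $\max_t|\omega_t|\le L$. We also use the Gaussian martingale bound: for predictable vectors $a_t$,
$$\mathbb P\Big(\Big|\sum_ta_t^\top\omega_t\Big|>L\sqrt V,\ \sum_t|a_t|^2\le V\Big)\le2e^{-L^2/2}.\tag{C.1}$$
We analyze the algorithm without its caps, and check that they are not reached.

### C.1 The Pilot

**Lemma C.1.** *During the pilot, $z_t=O(L)$. Moreover, $\hat\theta-\theta=\tilde O(T^{-1/4})$, the groups and labels correspond to those of $A_\star$, and the chosen plan has value at most $\Psi+o(1)$. In the single-schedule version, the value is at most $\Psi_1+o(1)$.*

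*Proof.* Some $K_{i_\star}$ stabilizes a neighborhood of $\theta_\star$, with $b_{i_\star}$ so large that stage $i_\star$ never ends. Each earlier stage multiplies $|x|+L$ by at most a constant. So $z_t=O(L)$, and the pilot's cap is not reached.

The gain $K$ used at time $t$ is fixed before $\omega_{t-1}$ is drawn. Hence $z_t$ is a predictable vector plus $\left[\begin{smallmatrix}I&0\\K&I\end{smallmatrix}\right]\omega_{t-1}$, with $K$ in a fixed finite set. The Gram matrix of these innovations is $\succeq\Omega(T_0)I$ by Bernstein's martingale inequality. By (C.1), the cross terms and $\sum w_tz_t^\top$ are $\tilde O(\sqrt{T_0})$. This proves the error bound.

The eigenvalues of $\hat A$ are therefore within $T^{-\Omega(1)}$ of those of $A_\star$, so the grouping is correct.

Finally, take a fixed plan from Lemma A.4. Replace each $c_R$ by $\hat c_R$, and restore $\hat Y_S=0$ by the correction property. Its power and value change by $o(1)$, and it is an $L$-plan for large $T$. ∎

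### C.2 Tracking the Design

Within a phase, define the ideal input $u^\circ=F\omega$, using only noise drawn since the phase began. Let $x^\circ$ be the trajectory of the model $\hat\theta$, started at zero and driven by $u^\circ$ and $w$. Since $\hat Y_S(F)=0$,
$$\hat P_S\hat X_j=-\sum_{i\ge j}\hat A^{j-1-i}\hat P_S\hat BF_i.$$
A Schur decomposition gives $\|\hat A^{-l}\hat P_S\|=\tilde O(1)$ for $l\le L$. So $u^\circ$ and $(I-\hat P_R)x^\circ$ are $\tilde O(1)$, and their impulse responses have $\ell_1$ norm $\tilde O(1)$. Also $\|F/\hat c_R\|=O(L)$.

For $e\in\operatorname{range}P_R$, define
$$\mathsf K(e)=[A^{-1}e,\dots,A^{-k}e],\qquad\sigma_R(e)=\sigma_{\min}(\mathsf K(e)),$$
with $\sigma_\emptyset=\infty$. Up to constants, $1/\sigma_R(e)$ is the coefficient size needed to write every unit vector of $\operatorname{range}P_R$ as a polynomial in $A^{-1}$, of bounded degree, applied to $e$. For a partition $R=R'\cup R''$, the two projectors are such polynomials with bounded coefficients. Hence
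$$\sigma_R(e)\gtrsim\min\{\sigma_{R'}(P_{R'}e),\sigma_{R''}(P_{R''}e)\}.\tag{C.2}$$

**Lemma C.2.** *In every phase:*

1. *$u_t$ and $(I-P_\Lambda)x_t$ are $O(\kappa)$.*
2. *After the first $3L^2$ steps, $u_t-u_t^\circ$ and $(I-P_\Lambda)x_t-(I-\hat P_\Lambda)x_t^\circ$ are $\tilde O(T^{-1/16})$.*
3. *At the end of the phase, $P_Sx_t=\hat P_Sx_t^\circ+o(1)$ and $\sigma_R(P_Rx_t)\ge e^{\Omega(T/L)}$.*

*Proof.* We use induction over phases. Item 3 and Lemma C.1 give the same initial bounds in every phase, so constants do not accumulate.

**Release.** The release inputs are $O(\kappa)$ by stabilizability. The model error they cause is $\tilde O(\kappa T^{-1/4})$. So $P_Sx_t=\tilde O(1)$ on $[t_0,t_1]$, and the newly released component at $t_0$ is $\kappa g+\tilde O(1)$.

By Assumption 1, that component has a cyclic vector at $\theta_\star$. The singular value maximized by $g$ is therefore bounded below. For previously released modes the corresponding singular value is exponentially large. Thus (C.2) gives $\sigma_R(P_Rx_{t_0})\gtrsim\kappa$.

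Put $\beta=T^{1/32}$. Suppose inductively that $|u_\ell|\le\beta$ and $|P_Sx_\ell|\le\beta$ for $t_0\le\ell<t$. Then $P_Sx_t=O(\beta)$, and the stable component is $O(\kappa)$.

**The filter is accurate.** Let $e_t=P_Rx_t$. The dynamics give $e_t=A^{t-t_0}(e_{t_0}+O(\beta))$, so
$$\sigma_R(e_t)\gtrsim\kappa\rho^{-(t-t_0)}.\tag{C.3}$$
For $0\le i\le k$, we have $\hat P_Rx_{t-i}=\hat P_RA^{-i}e_t+O(\beta)$. The map $\hat P_R$ is nearly the identity on $\operatorname{range}P_R$. So the $k$ columns in (4.1) span $\operatorname{range}\hat P_R$ and have least singular value $\Omega(\kappa)$.

Since $c_R(A^{-1})e_t=0$, the coefficients of $c_R$ solve (4.1) up to $O(\beta)$. Therefore the $c_{t,i}$ exist, are unique, and differ from those coefficients by $O(\beta/\kappa)$.

It follows that $(I-P_R)[x]_t=O(\kappa)$. Equation (4.1) also gives $P_R[x]_t=(P_R-\hat P_R)[x]_t$. Hence $[x]_t=O(\kappa)$, however large $x_t$ is. Since $\beta^2/\kappa=T^{-1/16}$, we obtain
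$$\hat P_S[x]_t=(c_RP_Sx)_t+\tilde O(T^{-1/16}),$$
$$\check\omega_\ell=[\omega]_\ell+\big((\theta-\hat\theta)[z]_\ell;0\big)=(c_R\omega)_\ell+\tilde O(T^{-1/16})\qquad(t_1\le\ell<t).$$
Consequently $u^{\rm ref}-u^\circ$ and $h^{\rm ref}-c_R\hat P_Sx^\circ$ are $\tilde O(1)$ up to time $t$. From time $t_1+L$ on, they are $\tilde O(T^{-1/16})$.

**The tracking error is stable.** Put $v=u-u^\circ$, $\Delta=P_Sx-\hat P_Sx^\circ$ and $\chi=c_R\Delta$. Then
$$\Delta_{t+1}=AP_S\Delta_t+P_SBv_t+\tilde O(T^{-1/4}).\tag{C.4}$$
So $\chi$ follows the version of (4.2) with true parameters, up to $\tilde O(T^{-1/4})$. The control law reads
$$v_t=\hat K(\chi_t;v_{t-1};\dots;v_{t-k})+\mathrm{err}_t.$$
The error is $\tilde O(1)$ before time $t_1+2L$, and $\tilde O(T^{-1/16})$ afterwards.

System (4.2) is stabilizable at $\theta_\star$. Indeed, consider a left eigenvector with eigenvalue $|\mu|\ge1$ that annihilates the input matrix. Its first block $a$ is nonzero and satisfies
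$$a^*AP_S=\mu a^*,\qquad c_R(1/\mu)\,a^*B=0.$$
Since $\mu\in S$ and $S\cap R=\emptyset$, this contradicts Assumption 1.

The LQR gain is continuous at stabilizable pairs, so the closed-loop matrix tends to a fixed stable matrix. Thus $\chi$ and $v$ are $\tilde O(1)$ up to time $t$, and are $\tilde O(T^{-1/16})$ from time $t_1+L^2$ on.

Solving (C.4) backwards for $k$ steps gives
$$\chi_t=c_R(A^{-1})P_S\Delta_t+O\big(\max_{1\le i\le k}|v_{t-i}|\big)+\tilde O(T^{-1/4}).$$
The matrix $c_R(A^{-1})$ has a bounded inverse on $\operatorname{range}P_S$, and $(I-P_S)\Delta_t=\tilde O(T^{-1/4})$. So $\Delta_t$ obeys the same bounds as $\chi_t$. In particular, $u_t$ and $P_Sx_t$ are $\tilde O(1)$, hence at most $\beta$. This closes the induction.

The error in the stable component follows a stable recursion driven by $v_t$ and by terms of size $\tilde O(T^{-1/4})$. This gives item 2. The bounds on $\Delta$ and (C.3) give item 3. ∎

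### C.3 Certainty Equivalence

Let $\bar C$ and $\bar\Gamma$ belong to the model $\hat\theta$ and the drawn schedule. Put
$$\bar z_t=\bar C\big((I-P_\Lambda)x_t;u_t\big),\qquad z_t^\circ=\bar C(x_t^\circ;u_t^\circ),$$
with $z_t^\circ=0$ during the pilot. Lemmas C.1 and C.2 give $\sum_t|\bar z_t-z_t^\circ|^2=\tilde O(T^{7/8})$.

Given the pilot and the schedule, $z^\circ$ is a linear image of standard Gaussian noise under a map of norm $\tilde O(1)$. The Hanson–Wright inequality gives $\sum_tz_t^\circ z_t^{\circ\top}=T\bar\Gamma+\tilde O(\sqrt T)$. With (C.1), we get
$$\sum_t\bar z_t\bar z_t^\top=T\bar\Gamma+\tilde O(T^{15/16}),\qquad\sum_tw_t(\bar z_t-z_t^\circ)^\top=\tilde O(T^{7/16}).\tag{C.5}$$
In particular, the input energy is $pT+\tilde O(T^{15/16})$, so the second cap is not reached.

**Lemma C.3.** *With $G_T=T^{-1/2}\sum_tw_tz_t^{\circ\top}\bar\Gamma^{-1/2}$,*
$$\sqrt T(\hat\theta_{\rm ls}-\theta)=G_T\bar\Gamma^{-1/2}\bar C+\tilde O(T^{-1/16}).$$

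*Proof.* Use the equivalent regressors $\bar z_t$ and $e_t=P_\Lambda x_t$. The last phase releases all of $\Lambda$, so $\sigma_\Lambda(e_T)\ge e^{\Omega(T/L)}$. Solving backwards gives $e_{T-j}=A^{-j}e_T+O(\kappa)$.

For $a\in\operatorname{range}P_\Lambda$, the sequence $a^\top A^{-j}e_T$ satisfies a uniformly stable recurrence of order $\operatorname{rank}P_\Lambda$. Hence
$$|a^\top A^{-j}e_T|\lesssim\rho^j|a^\top\mathsf K(e_T)|.$$
So $(a^\top e_t)_{t<T}$ has $\ell_1$ norm $O(|a^\top\mathsf K(e_T)|)$ and $\ell_2$ norm at least $\frac12|a^\top\mathsf K(e_T)|$. Every unit vector in the column space of the explosive regressors therefore has $\ell_1$ norm $O(1)$.

Projecting out this column space changes $\sum\bar z_t\bar z_t^\top$ by $O(\kappa^2)$, and changes $\sum w_t\bar z_t^\top$ by $O(L\kappa)$. By (C.5) and $\bar\Gamma\succeq I/L$, the error in the coefficient of $\bar z_t$ is
$$T^{-1/2}G_T\bar\Gamma^{-1/2}+\tilde O(T^{-9/16}).$$
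The error in the coefficient of $e_t$ is at most $\operatorname{poly}(T)/\sigma_\Lambda(e_T)$. Finally, $\bar C\operatorname{diag}(I-P_\Lambda,I)=\bar C+\tilde O(T^{-1/4})$, and $G_T=\tilde O(1)$ by (C.1). ∎

### C.4 Proof of Theorem 2.1(a), (b) and (d)

Condition on a pilot satisfying Lemma C.1 and on the schedule. Define the seminorm
$$\mathsf N(G)=\|D_{\hat\theta}[G\bar\Gamma^{-1/2}\bar C]\|_{\hat\theta}.$$
For standard Gaussian $G$, the number $\mathsf v=\mathbb E\,\mathsf N(G)^2$ is the value of the schedule. Since $\mathsf N$ is a supremum of linear functionals, its Lipschitz constant is at most $\sqrt{\mathsf v}$. Lemma C.3 and Assumption 2 give, outside the exceptional event,
$$T\mathcal R(\hat a;\theta)\le\big(\tfrac12+o(1)\big)\mathsf N(G_T)^2+o(1).\tag{C.6}$$

The martingale sum $G_T$ has predictable covariance tending to the identity, in probability and in mean. Its increments are $\tilde O(T^{-1/2})$ in fourth-moment norm. By the martingale central limit theorem and convergence of second moments, it can be coupled with $G$ so that $\mathbb E\|G_T-G\|_F^2\to0$. This holds along any sequence of pilots and schedules, and hence uniformly. Therefore
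$$\mathbb E\,\mathsf N(G_T)^2\le(1+o(1))\mathsf v.$$
Average over the lottery and apply Lemma C.1. The exceptional event contributes $O(T^{-2})$ to the truncated risk. This proves (b).

A local minimax rule may depend on $\theta_\star$. Replace $\hat a$ by $a_{\rm opt}(\theta_\star)$ whenever it leaves a small fixed ball around that point. The loss is then bounded on $\mathcal B_T$, and the decision changes only on the exceptional event. Together with Appendix B, this proves (a).

Gaussian concentration gives
$$\mathbb P\Big(\mathsf N(G)>\sqrt{\mathsf v}\,\big(1+\sqrt{2\log(1/\delta')}\big)\Big)\le\delta'.$$
In the single-schedule version, $\mathsf v\le2\Phi_{\rm opt}+o(1)$ by (A.5). Take $\delta'$ slightly below $\delta$ and use the coupling in (C.6). This proves (d). ∎

## Appendix D: Proofs for the Examples

**Proof of Proposition 3.1.** Here $s=(x^1;x^2)$ and $f(\Gamma)\ge1/\Gamma_{22}$. The filter $u_t=w_{t-1}^1$ has unit power and gives $x_t^2=2hw_{t-2}^1+w_{t-1}^2$. This is independent of $(x_t^1,u_t)$, so Appendix A.4 yields $\Phi_{\rm opt}\le(1+4h^2)^{-1}$.

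Now take an admissible filter of power $p$, and let $\phi_j$ be its coefficient on $w_{t-j}^1$. Whether $\lambda$ is held or released, Definition 2.1 requires $\sum_j\lambda^{-j}\phi_j=0$. Cauchy–Schwarz gives $\phi_1^2\le(p-\phi_1^2)/(\lambda^2-1)$, that is, $|\phi_1|\le\sqrt p/\lambda$. Thus
$$\Gamma_{22}=1+h^2(1+p+2\phi_1)\le1+h^2(1+p)(1+1/\lambda).$$
This bound is affine in $p$, so it survives closures and mixtures. Jensen's inequality gives the bound on $\Psi$. Theorem 2.1(c) then gives the limit of the ratio. ∎

**Proof of Proposition 3.2.** Under white input, $\Gamma_T$ is diagonal and its first two entries diverge. So $\Phi_{\rm opt}=0$.

For the lower bound, put the prior $\mathcal N(0,\tau^2I_2)$ on $(A_{31},A_{32})$, with $\tau=L/\sqrt T$, and fix all other entries. With $e_t=(x_t^1;x_t^2)$, the posterior precision is $\tau^{-2}I+\sum_{t<T}e_te_t^\top$.

Choose a unit vector $v\perp e_T$. Solving backwards from time $T$ and using Young's convolution inequality gives
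$$\frac1T\sum_{t<T}(v^\top e_t)^2\le U_T:=\frac{1}{T(\lambda-1)^2}\sum_{t<T}\big|u_t+(w_t^1;w_t^2)\big|^2.$$
Every policy has $\mathbb EU_T\le(\gamma^2+2)/(\lambda-1)^2$. The posterior covariance, multiplied by $T$, has an eigenvalue at least $1/(U_T+L^{-2})$.

Apply the truncation argument of Appendix B.3 along a subsequence on which $U_T$ converges in law to some $U$. It gives
$$\liminf_TT\,\mathfrak M_T\ge\tfrac12\mathbb E[1/U]\ge\frac{(\lambda-1)^2}{2(\gamma^2+2)}.$$
∎
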